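# Critical Powers for Model Selection and Estimation with Fractional Posteriors in High-dimensional Elliptical DAG Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian data, the fractional posterior of Lee, Lee and Lin (2019) recovers a sparse directed acyclic graph (DAG) and estimates its Cholesky factor at the minimax rate, whatever the power $\alpha\in(0,1)$. We determine what the same posterior does when the data come from a Gaussian scale mixture with kurtosis parameter $\kappa$. There are three sharp transitions in $\alpha\kappa$. Graph recovery is lost at the first, the minimax rate at the second, and consistency of the residual variances at the third. Between the last two we find the exact exponent of the estimation error. Beyond the third, the posterior adds spurious parents until an effective kurtosis has fallen to the critical value or the size limit is reached, and we compute its limit. The proof includes an exact formula for the best subset residual of elliptical data when the subset size is of order $n/\log p$. A power computed from the norms of the observations avoids all three failures.

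*MSC subject classifications:* Primary 62F15; secondary 62C20, 62F35.

*Keywords:* DAG model, Cholesky factor, fractional posterior, misspecification, phase transition.

## 1. Introduction

When variables have a natural order, their dependence can be described by regressing each one on its predecessors. The regression coefficients form the Cholesky factor of the precision matrix, and their support is a DAG. Cao, Khare and Ghosh (2019) proved that a Bayesian procedure can recover this graph in high dimensions. Lee, Lee and Lin (2019), hereafter LLL, weakened the conditions and obtained minimax rates. They combined a likelihood raised to a power $\alpha$ with the empirical sparse Cholesky (ESC) prior, which builds on Martin, Mess and Walker (2017). Related priors have since been analyzed for regression with unknown variance (Fang and Ghosh, 2022), DAGs with unknown order (Zhou and Chang, 2023) and generalized linear models (Lee, Chae and Martin, 2024).

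In the theorems of LLL, $\alpha$ affects only constants. The last experiment in their supplement suggests that this is special to Gaussian data. With multivariate Laplace observations, $\alpha=0.999$ produced many false edges and $\alpha=0.8$ did better. The authors note that they have no theory for this choice. We ask whether their guarantees have *critical powers*, and what the posterior converges to when those powers are exceeded.

Lowering the power is a familiar remedy for misspecification. Grünwald and van Ommen (2017) demonstrated it numerically, in an example that is a degenerate scale mixture. Bhattacharya, Pati and Yang (2019) proved general risk bounds, and Ray, Avella Medina and Rush (2026) studied data-driven powers. Rossell (2022) bounded posterior model probabilities in misspecified linear regression. To our knowledge, no earlier work locates the power at which a high-dimensional selection posterior fails under elliptical sampling, or describes the posterior beyond that power.

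This paper makes four contributions. First, we find the critical power for strong model selection consistency. For Laplace data, bounded in-degree and the hyperparameters of LLL, it equals $3/4$. Second, we show that the minimax rate survives up to a larger critical power, after which it fails at *every* sparse truth. Third, we find a further critical power beyond which the precision matrix is estimated inconsistently, and we identify the limits of the model size and residual variance. Fourth, we give a data-driven power that is asymptotically below all three critical values.

Section 2 sets out the model and the posterior. Section 3 states the results, and Section 4 evaluates them for some standard distributions. Complete proofs are in the supplement that follows the references.

## 2. Preliminaries

### 2.1. Norms and Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the vector $\ell_1$ norm, and $\|B\|_\infty=\max_j\sum_l|b_{jl}|$. The support of $B$ is $S_B$, and $[q]=\{1,\dots,q\}$. Limits are taken as $n\to\infty$. Positive constants $c,C$ may change between lines. They depend only on the fixed parameters and on the law of the variable $W$ introduced below.

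### 2.2. Elliptical DAG Models

We observe
$$X_i=\sqrt{W_i}\,Y_i,\qquad Y_i\overset{i.i.d.}{\sim}N_p(0,\Sigma_0),\qquad i=1,\dots,n.$$
The $W_i$ are i.i.d. copies of a positive variable $W$ with $\mathbb EW=1$, independent of the $Y_i$. Thus $X_i$ has covariance $\Sigma_0$. Write
$$\Omega_0=\Sigma_0^{-1}=(I_p-A_0)^TD_0^{-1}(I_p-A_0),$$
where $A_0$ is strictly lower triangular with rows $a_{0j}$, and $D_0=\mathrm{diag}(d_{0j})$. Let $S_{0j}$ be the support of $a_{0j}$. The kurtosis parameter is
$$\kappa=\mathbb EW^2 .$$
It equals $1$ for Gaussian data and $2$ for the usual multivariate Laplace law, in which $W$ is exponential.

### 2.3. The ESC Prior and the $\alpha$-posterior

Let $\mathbf X$ be the $n\times p$ data matrix. For $S\subseteq[j-1]$, let $\hat a_S$ and $n\hat d_S$ be the least squares coefficient and the residual sum of squares of column $j$ on $\mathbf X_S$. The ESC prior gives a parent set $S$ with $|S|\le R$ a mass proportional to $\binom{j-1}{|S|}^{-1}(c_1p^{c_2})^{-|S|}$. It takes $\pi(d_j)\propto d_j^{-\nu_0/2-1}$ and $a_S\sim N(\hat a_S,\gamma^{-1}d_j(\mathbf X_S^T\mathbf X_S)^{-1})$.

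Combining this prior with the $\alpha$th power of the *Gaussian* likelihood gives a posterior with independent rows:
$$
\begin{aligned}
\pi_\alpha(S_j=S\mid\mathbf X)&\propto\omega_j(S)\,\hat d_S^{-(\alpha n+\nu_0)/2},\qquad |S|\le R,\\
d_j\mid S,\mathbf X&\sim IG\big((\alpha n+\nu_0)/2,\ \alpha n\hat d_S/2\big),\\
a_S\mid d_j,S,\mathbf X&\sim N\big(\hat a_S,\ (\alpha+\gamma)^{-1}d_j(\mathbf X_S^T\mathbf X_S)^{-1}\big),
\end{aligned}\tag{1}
$$
where
$$\omega_j(S)=\binom{j-1}{|S|}^{-1}\big\{c_1(1+\alpha/\gamma)^{1/2}p^{c_2}\big\}^{-|S|}.$$
A statement holds *with high posterior probability* if the $\mathbb E_0$-expectation of its posterior probability tends to one.

### 2.4. Parameter Class

For fixed $0<\epsilon_0<1/2$ and $C_{\rm bm}>0$, we use the following conditions of LLL.

- **(A1)** The eigenvalues of $\Omega_0$ lie in $[\epsilon_0,\epsilon_0^{-1}]$.
- **(A2)** $\max_j|S_{0j}|\le s_0$.
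- **(A3)** Every nonzero entry of $A_0$ has square at least $C_{\rm bm}\log p/n$.

The class $\mathcal U_p^0$ is defined by (A1)–(A2), and $\mathcal U_p$ by (A1)–(A3). We also impose a growth condition and a tail condition.

- **(S)** $p\ge n$, $s_0\ge1$ and $s_0\log p=o(n)$. Moreover, $\log s_0/\log p\to\sigma<1$ and $\log n/\log p\to\theta$.
- **(E)** $\kappa<\infty$, and $W_{\max}=\max_{i\le n}W_i$ satisfies $W_{\max}^2\log p+W_{\max}s_0=o_P(n)$.

Necessarily $0\le\sigma\le\theta\le1$. For Laplace data, (E) holds if $\log p=o(n/\log^2n)$ and $s_0=o(n/\log n)$. For multivariate $t_\nu$ data with $\nu>4$, it holds if $\log p=o(n^{1-4/\nu})$ and $s_0=o(n^{1-2/\nu})$.

## 3. Main Results

**Condition (P).** The constants $\alpha\in(0,1]$, $c_1,c_3,\gamma>0$, $\nu_0\ge0$ and $c_2\ge2$ are fixed, and $R=\lfloor c_3n/\log p\rfloor$.

Unlike LLL, we allow $\alpha=1$ and do not require $c_3$ to be small. Conditions (S), (E) and (P) are assumed throughout. The critical values of $\alpha\kappa$ are
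$$\tau_1=\frac{1+c_2-\sigma}{2},\qquad \tau_2=1+\frac{c_2}{1-\sigma},\qquad \tau_3=1+\frac{c_2}{1-\theta},$$
with $\tau_3=\infty$ if $\theta=1$. They satisfy $1<\tau_1<\tau_2\le\tau_3$.

### 3.1. Strong Model Selection Consistency

**Theorem 3.1 (Critical power for selection).**

(i) If $\alpha\kappa<\tau_1$ and $C_{\rm bm}$ is sufficiently large, then
$$\sup_{\Omega_0\in\mathcal U_p}\mathbb E_0\,\pi_\alpha(S_A\ne S_{A_0}\mid\mathbf X)\to0 .$$

(ii) If $\alpha\kappa>\tau_1$, there is a sequence $\Omega_0$, eventually in $\mathcal U_p$ for every fixed $C_{\rm bm}$, such that
$$\mathbb E_0\,\pi_\alpha(S_A=S_{A_0}\mid\mathbf X)\to0.$$

Since $\tau_1>1$, Gaussian data always fall under (i). This explains why no restriction on $\alpha$ appears in Theorem 3.1 of LLL. For Laplace data with $c_2=2$, the critical power is $(3-\sigma)/4$. Hence neither $0.999$ nor $0.8$ gives uniformly consistent selection. The denominator $2$ in $\tau_1$ arises because a false edge can occur at any of order $p^2$ positions, whereas the prior corrects for multiplicity one row at a time.

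### 3.2. Posterior Convergence Rates for Cholesky Factors

**Theorem 3.2 (Critical power for estimation).** For every sequence $\Omega_0\in\mathcal U_p^0$, the following statements hold with high posterior probability.

(i) If $\alpha\kappa<\tau_2$, then $\|A-A_0\|_\infty\le Cs_0\sqrt{\log p/n}$.

(ii) If $\alpha\kappa>\tau_2$, then $\|A-A_0\|_\infty> Ks_0\sqrt{\log p/n}$ for any fixed $K$.

(iii) If $\tau_2<\alpha\kappa<\tau_3$, then for any fixed $\eta>0$,
$$\frac{p^{\zeta-\eta}}{\sqrt n}\le\|A-A_0\|_\infty\le\frac{p^{\zeta+\eta}}{\sqrt n},\qquad\text{where }\ \zeta=1-\frac{c_2}{\alpha\kappa-1}.$$

Our observations can be simulated from Gaussian ones, so the lower bound in Theorem 3.5 of LLL still applies. As $\sigma<1$, the rate in (i) is therefore minimax. Parts (ii) and (iii) hold at every truth in the class, including $\Omega_0=I_p$.

### 3.3. Limits of the Residual Variances

The last transition is located by $\kappa$, but the behavior beyond it depends on the whole law of $W$. For $u\ge0$, define
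$$V_u=\frac{W}{1+uW},\qquad\varphi(u)=\mathbb E\log(1+uW),\qquad\kappa(u)=\frac{\mathbb EV_u^2}{(\mathbb EV_u)^2}.$$
Then $\varphi'(u)=\mathbb EV_u$ decreases from $1$ to $0$. Unless $W$ is constant, $\kappa(u)$ decreases strictly from $\kappa$ to $1$; see Section 5.

**Theorem 3.3 (Best subset residual).** Let $\theta<1$, $\Omega_0\in\mathcal U_p^0$ and $j=j_n\ge p/\log p$. If $k\log p/n\to\rho\in(0,\infty)$, then
$$\min_{S\subseteq[j-1],\,|S|\le k}\frac{\hat d_S}{d_{0j}}\ \overset{P}{\longrightarrow}\ \varphi'(u),\qquad\text{where }\ \varphi(u)=2(1-\theta)\rho .$$

Fan, Shao and Zhou (2018) studied this maximum spurious fit for noise independent of the covariates, with $k$ at most a small power of $n$. For $W\equiv1$, our limit is the Gaussian distortion–rate function $e^{-2(1-\theta)\rho}$. That case is familiar from sparse regression codes (Venkataramanan, Sarkar and Tatikonda, 2014) and from Gamarnik and Zadik (2022). For general $W$, the response and the covariates are dependent through their common scale.

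Our lower bound on the residual is a Chernoff argument of the kind used for mismatched codebooks (Dembo and Kontoyiannis, 2002). Our upper bound selects columns in stages, as Venkataramanan, Sarkar and Tatikonda do. It differs in that the stages follow a discretized Föllmer drift (see Lehec, 2013) instead of the current residual.

**Theorem 3.4 (Critical power for consistency).** Let $\Omega_0\in\mathcal U_p^0$ be any sequence, and let $\eta>0$.

(i) If $\alpha\kappa<\tau_3$, then $\max_j|d_j/d_{0j}-1|\le\eta$ with high posterior probability.

(ii) If $\alpha\kappa>\tau_3$, let $u_*=\min(u_1,u_2)>0$, where
$$\alpha\kappa(u_1)=\tau_3,\qquad\varphi(u_2)=2(1-\theta)c_3 .$$
For any $j=j_n\ge p/\log p$, with high posterior probability,
$$\Big|\frac{|S_j|\log p}{n}-\frac{\varphi(u_*)}{2(1-\theta)}\Big|\le\eta,\qquad\Big|\frac{d_j}{d_{0j}}-\varphi'(u_*)\Big|\le\eta .$$

In case (ii), $\varphi'(u_*)<1$. Since $\Omega_{pp}=1/d_p$, the posterior of the precision matrix is inconsistent even entrywise. Unless the cap $R$ is reached first, overfitting stops exactly where $\alpha\kappa(u)$ equals the critical value.

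### 3.4. Choice of the Power

**Corollary 3.5.** Let
$$\hat\alpha=\frac{(\sum_i\|X_i\|^2)^2}{n\sum_i\|X_i\|^4}.$$
The conclusions in part (i) of Theorems 3.1, 3.2 and 3.4 hold for $\pi_{\hat\alpha}$, for every law of $W$ satisfying (E).

Here $\hat\alpha$ estimates $1/\kappa$. Dividing Gaussian likelihood ratio statistics by the kurtosis parameter is classical in fixed dimension (Muirhead and Waternaux, 1980; Tyler, 1983). The corollary shows that this correction suffices simultaneously for all models of size up to $c_3n/\log p$.

**Remark 3.1.** We do not decide any of the three transitions at its boundary $\alpha\kappa=\tau_i$. We also do not seek the best $C_{\rm bm}$, which in our proof depends on $\tau_1-\alpha\kappa$.

## 4. Numerical Values

The table gives the critical powers $\tau_i/\kappa$ for $c_2=2$, bounded $s_0$ and $p=n^2$. These are evaluations of the formulas, not simulations. A dash means that the value exceeds one.

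| Distribution | $\kappa$ | Selection | Minimax rate | Consistency of $d_j$ |
|---|---|---|---|---|
| Gaussian | 1 | – | – | – |
| Laplace | 2 | 0.75 | – | – |
| $t_{4.5}$ | 5 | 0.30 | 0.60 | 1.00 |
| Normal with 5% of observations multiplied by 5 | 6.65 | 0.23 | 0.45 | 0.75 |

In the last row, take $\alpha=1$ and $c_3\ge0.034$. By Theorem 3.4, a typical variable receives about $0.033\,n/\log p$ spurious parents, and its residual variance is underestimated by about 17%.

---

# Supplement

## 5. Proof of Theorem 3.1

We first fix conventions for all the proofs. We work along an arbitrary sequence of true parameters, which gives uniformity over the class.

By passing to subsequences, we may condition on $W_i=w_i$ and assume two things. First, (E) holds deterministically. Second, $n^{-1}\sum_if(w_i)\to\mathbb Ef(W)$ for every continuous $f$ of at most quadratic growth. Put
$$\mathbf W=\mathrm{diag}(w_i),\qquad\langle x,y\rangle_w=x^T\mathbf Wy,\qquad|x|_w^2=\langle x,x\rangle_w .$$
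For a truncation level $M$, put $\bar w_i=\min(w_i,M)$. "W.h.p." means with probability tending to one.

Let $\mathbf Y$ have rows $Y_i^T$ and columns $y_l$. Then $y_j=\mathbf Ya_{0j}+d_{0j}^{1/2}\varepsilon_j$ with $d_{0j}\in[\epsilon_0,\epsilon_0^{-1}]$. The $\varepsilon_j$ are independent $N(0,I_n)$ vectors, and $\varepsilon_j$ is independent of $y_1,\dots,y_{j-1}$.

Let $P_S$ be the $\langle\cdot,\cdot\rangle_w$-orthogonal projection onto the span of $\mathbf Y_S$, and let $P_S^\perp=I_n-P_S$. Define the residual sum of squares, the gain and the posterior odds by
$$\mathrm{RSS}_j(S)=|P_S^\perp y_j|_w^2=n\hat d_S,\qquad G_j(S)=\frac n2\log\frac{\mathrm{RSS}_j(S_{0j})}{\mathrm{RSS}_j(S)},\qquad O_j(S)=\frac{\omega_j(S)}{\omega_j(S_{0j})}e^{\alpha_nG_j(S)},$$
where $\alpha_n=\alpha+\nu_0/n$. We use these formulas also when $|S|>R$, and often drop the index $j$. For large $p$,
$$p^{-Cs_0}\le\omega(S_0)\le1,\qquad\sum_S\omega(S)p^{|S|}\le2,\qquad\omega(S)\le p^{C|J\setminus S|}\omega(J)\ \text{ for }S\subseteq J.\tag{2}$$
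We repeatedly use the bound $\mathbb P(\chi_m^2>m+2\sqrt{mx}+2x)\le e^{-x}$ and its lower-tail analogue (Laurent and Massart, 2000).

Finally, define an increasing function $\Psi$ on $[0,\infty)$ by
$$\Psi\big(\varphi(u)/2\big)=-\tfrac12\log\varphi'(u).$$
Since $\partial_uV_u=-V_u^2$, we have $\Psi'(\varphi(u)/2)=\kappa(u)$ and, for $u>0$,
$$\kappa'(u)=\frac{2\{(\mathbb EV_u^2)^2-\mathbb EV_u\,\mathbb EV_u^3\}}{(\mathbb EV_u)^3}\le0 .$$
The inequality is Cauchy–Schwarz, and it is strict unless $W$ is constant. Thus $\Psi$ is concave and $\kappa$-Lipschitz, with $\Psi(0)=0$. Also $\kappa(u)\to1$ as $u\to\infty$, because $uV_u\to1$ boundedly.

*Proof of Theorem 3.1(i).* We work on the events of Lemmas 5.1 and 5.3 below. Choose $t$ with $\max(1,\alpha\kappa)<t<\tau_1$, and put $\eta=(\tau_1-t)/2$. In Lemma 5.3, use $\binom{s_0+k}{k}\le(s_0+1)^k\le p^{(\sigma+\eta)k}$, $\binom pk\le p^k$ and $t\le tk$. This gives
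$$\sum_j\sum_{|T|=k}O_j(S_{0j}\cup T)\le p^{-(2\tau_1-2t-2\eta)k}=p^{-2\eta k},\qquad1\le k\le R.\tag{3}$$

Now consider a set $S$ that has $k\ge0$ false parents and misses $l\ge1$ true ones. Put $J=S\cup S_0$ and $I=S\cap S_0$. By Lemma 5.1(b),(e) and (A3),
$$
\begin{aligned}
\mathrm{RSS}(S)-\mathrm{RSS}(J)&=\big|P_S^\perp\mathbf Ya_0+d_0^{1/2}(P_J-P_S)\varepsilon\big|_w^2\\
&\ge\tfrac12|P_S^\perp\mathbf Ya_0|_w^2-d_0|(P_J-P_I)\varepsilon|_w^2\\
&\ge\{cC_{\rm bm}l-C(k+l)\}\log p .
\end{aligned}
$$
The left side is nonnegative, so the bound remains true when its right side is multiplied by any constant in $(0,1)$. Choose that constant small and then $C_{\rm bm}$ large. By (4) below, for any prescribed $K$ we obtain
$$\alpha_n\{G(J)-G(S)\}\ge(Kl-\eta k)\log p .$$
For a given $J$, there are at most $p^l$ such sets $S$. By (2), their total odds over all $l\ge1$ are at most $p^{\eta k-2}O(J)$ when $K$ is large. Together with (3) and $O(S_0)=1$, this gives
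$$\pi_\alpha(S_A\ne S_{A_0}\mid\mathbf X)\le p^{-1}+2\sum_{k\ge1}p^{-\eta k}\to0 .\qquad\square$$

*Proof of Theorem 3.1(ii).* Let $s$ be the largest power of two not exceeding $s_0$, and let $H$ be an $s\times s$ Hadamard matrix. Take $D_0=I_p$ and leave the first $\lfloor p/2\rfloor$ variables isolated. Among the others, form $\lfloor p/(4s)\rfloor$ disjoint blocks. Each block has $s$ source variables and $s$ children, joined by the coefficient matrix $H/(4\sqrt s)$. Then $\|A_0\|=1/4$, so (A1) and (A2) hold. Condition (A3) holds eventually because $s_0\log p=o(n)$.

For a child $j$ and $l\le p/2$, put $e_j=P_{S_{0j}}^\perp\varepsilon_j$ and $\Xi_{jl}=\langle e_j,y_l\rangle_w$. Conditionally on the block variables, $\Xi$ is a centered Gaussian array with at least $cp^2$ entries. By Lemma 5.1(c),(d), its variances are $(\kappa+o(1))n$, and all its increments have variance $(2\kappa+o(1))n$. The Sudakov–Fernique inequality and Gaussian concentration give
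$$\max_{j,l}\Xi_{jl}^2\ge(4\kappa-o_P(1))\,n\log p .$$
At a maximizing pair,
$$G_j(S_{0j}\cup\{l\})\ge\frac{n\,\Xi_{jl}^2}{2|e_j|_w^2|y_l|_w^2}\ge(2\kappa-o_P(1))\log p .$$
Also $\omega_j(S_{0j}\cup\{l\})/\omega_j(S_{0j})\ge cs\,p^{-1-c_2}=p^{-2\tau_1+o(1)}$. The odds of this wrong model are therefore at least $p^{2(\alpha\kappa-\tau_1)-o_P(1)}$, which tends to infinity. $\square$

### 5.1. Lemmas for the Proof of Theorem 3.1

**Lemma 5.1.** For every $\eta\in(0,1/4]$ there is $\delta>0$ such that, w.h.p., the following hold for all rows simultaneously. The constants $c,C$ do not depend on $\eta$.

(a) $|\mathbf Yb|_w^2\ge(1-\eta)n\,b^T\Sigma_0b$ whenever $|S_b|\log p\le\delta n$.

(b) $|\mathbf Yb|_w^2\ge cn\|b\|^2$ and $\|\mathbf Yb\|^2\le Cn\|b\|^2$ whenever $|S_b|\le2R$.

(c) $|z|_w^2=(1+o(1))n$ and $\|\mathbf Wz\|^2=(\kappa+o(1))n$, uniformly over all $z$ of the form $\varepsilon_j$, $y_j/\sqrt{\Sigma_{0,jj}}$, or $(\varepsilon_j-\varepsilon_{j'})/\sqrt2$ with $j\ne j'$.

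(d) $|P_{S_0}\varepsilon|_w^2\le C(s_0+\log p)$, and $\|\mathbf WP_I\varepsilon\|^2=o(n)$ uniformly over $I\subseteq S_0$.

(e) Let $I\subseteq S_0\subseteq J\subseteq[j-1]$ and $m=|J\setminus I|\ge1$. Then $|(P_J-P_I)\varepsilon|_w^2\le Cm\log p$. If $|J|\log p\le\delta n$, then also
$$|(P_J-P_I)\varepsilon|_w^2\le(1+2\eta)\kappa\,\chi_{I,J},\qquad\chi_{I,J}\le10m\log p,$$
where $\chi_{I,J}$ is a random variable with the $\chi^2_m$ distribution.

In particular, $\mathrm{RSS}(S_0)=(1+o(1))nd_0$ and $\mathrm{RSS}(S)\le Cn$. Since $\log(x/y)\ge(x-y)/x$,
$$G(S')-G(S)\ge c\{\mathrm{RSS}(S)-\mathrm{RSS}(S')\}\quad\text{whenever }\mathrm{RSS}(S)\ge\mathrm{RSS}(S').\tag{4}$$

*Proof.* (a) Choose $M$ so that $n^{-1}\sum\bar w_i\ge1-\eta/2$ eventually. If $b^T\Sigma_0b=1$, Bernstein's inequality shows that $|\sum\bar w_i\{(\mathbf Yb)_i^2-1\}|\le\eta n/4$ except with probability $2e^{-c_\eta n}$. For each support of size $k$, take a $1/4$-net of this ellipsoid with at most $9^k$ points. The supremum of a quadratic form is at most twice its maximum on the net. A union bound over at most $(9p)^k$ points proves (a) for small $\delta$.

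(b) At least $n'\ge cn$ of the weights exceed $1/2$. For $k\le n'/2$ and small $t$, an $n'\times k$ standard Gaussian matrix has least singular value below $t\sqrt{n'}$ with probability at most $(2et)^{n'/2}$ (Halko, Martinsson and Tropp, 2011, Proposition 10.4). The norm of an $n\times k$ standard Gaussian matrix exceeds $(2+t')\sqrt n$ with probability at most $e^{-nt'^2/2}$. For small $t$ and large $t'$, these bounds can be summed over the at most $p^{2R}\le e^{2c_3n}$ supports. Now use (A1).

(c) Each $z$ is $N(0,I_n)$. The norms $|z|_w$ and $\|\mathbf Wz\|$ have second moments $\sum w_i$ and $\sum w_i^2$, and Lipschitz constants $w_{\max}^{1/2}$ and $w_{\max}$. Gaussian concentration and (E) allow a union bound over the $O(p^2)$ vectors.

(d), (e) Let $I\subset J\subseteq[j-1]$ be arbitrary, with $|J|\log p\le\delta n$. Let $Z$ contain the whitened population residuals of $\mathbf Y_{J\setminus I}$ on $\mathbf Y_I$. It is a standard Gaussian matrix independent of $(\mathbf Y_I,\varepsilon)$. With $e=P_I^\perp\varepsilon$, it follows that
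$$\chi_{I,J}:=\frac{\|Z^T\mathbf We\|^2}{\|\mathbf We\|^2}\sim\chi^2_{|J\setminus I|}.$$
By (a), $|P_I^\perp Zv|_w^2\ge(1-\eta)n\|v\|^2$ for every $v$. Hence
$$|(P_J-P_I)\varepsilon|_w^2=\sup_{v\ne0}\frac{\langle e,Zv\rangle_w^2}{|P_I^\perp Zv|_w^2}\le\frac{\|\mathbf We\|^2}{(1-\eta)n}\,\chi_{I,J}.\tag{5}$$

Taking $I=\emptyset$ and $J=S_0$ gives the first claim of (d). The second follows from $\|\mathbf WP_I\varepsilon\|^2\le w_{\max}|P_{S_0}\varepsilon|_w^2$ and (E).

Thus $\|\mathbf We\|^2=(\kappa+o(1))n$ in (5), uniformly over $I\subseteq S_0$. There are at most $p^{m+1}$ triples $(j,I,J)$ as in (e), and $\mathbb P(\chi_m^2>10m\log p)\le p^{-3m}$. This proves the second claim of (e).

For the first claim of (e), apply the second with $\eta=1/4$. If $|J|\log p>\delta n$, then $m\log p\ge\delta n/2$, and the bound $|\varepsilon|_w^2\le2n$ suffices. $\square$

**Lemma 5.2.** Fix $x,\eta>0$. There are events $\mathcal F$ with $\mathbb P(\mathcal F)\to1$ such that, for large $n$, all $j$ and all $S$ with $|S\cup S_{0j}|\le2R$,
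$$\mathbb P\big(\mathcal F\cap\{G_j(S)\ge n\Psi(x)\}\big)\le e^{-n(x-\eta)} .$$

*Proof.* We may assume $\eta<x$. Choose $u$ with $\varphi(u)=2x-\eta$, so that $\varphi'(u)>e^{-2\Psi(x)}$. Let $\varphi_M$ be the analogue of $\varphi$ for $\min(W,M)$. Choose $M$ so that
$$\varphi_M(u)>2x-3\eta/2,\qquad\varphi_M'(u)>e^{-2\Psi(x)} .$$
Put $Q=\sum_i\bar w_i\varepsilon_i^2/(1+u\bar w_i)$, where the $\varepsilon_i$ here are the coordinates of $\varepsilon$. By Bernstein's inequality, w.h.p. $Q/n=\varphi_M'(u)+o(1)$ uniformly over rows. Let $\mathcal F$ be the intersection of this event with that of Lemma 5.1.

Fix $b\ne0$ supported in $[j-1]$, and put $\lambda=u/(b^T\Sigma_0b)$. Gaussian integration gives
$$\mathbb E\big[e^{-\lambda|\varepsilon-\mathbf Yb|_{\bar w}^2/2}\mid\varepsilon\big]=e^{-\lambda Q/2}\prod_i(1+u\bar w_i)^{-1/2}.$$
By Markov's inequality, whatever the length of $b$,
$$\mathbb P\big(|\varepsilon-\mathbf Yb|_{\bar w}^2\le Q\big)\le\prod_i(1+u\bar w_i)^{-1/2}\le e^{-n(x-3\eta/4)}\tag{6}$$
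for large $n$.

Suppose that $\mathcal F$ holds and $G(S)\ge n\Psi(x)$. Put $J=S\cup S_0$ and write $P_J\varepsilon=\mathbf Yb$ with $S_b\subseteq J$. Then
$$|\varepsilon-\mathbf Yb|_{\bar w}^2\le\mathrm{RSS}(J)/d_0\le n\{e^{-2\Psi(x)}+o(1)\}.$$
By Lemma 5.1(b),(c), $\|b\|\le C$, and $|\mathbf Y(b-b')|_{\bar w}\le C\sqrt{Mn}\,\|b-b'\|$ for $b'$ supported on $J$. Take a deterministic net of this ball that avoids $0$ and has sufficiently small fixed mesh. The event in (6) then occurs at some point of the net. The net has $e^{O(R)}=e^{o(n)}$ points, so a union bound completes the proof. $\square$

**Lemma 5.3.** Fix $t>\max(1,\alpha\kappa)$ and $\eta>0$. W.h.p., for all $1\le k\le R$,
$$\sum_j\sum_{|T|=k}O_j(S_{0j}\cup T)\le\binom{s_0+k}{k}\binom pk^{t-1}p^{\,t-(c_2-\eta)k},$$
where $T$ ranges over subsets of $[j-1]\setminus S_{0j}$.

*Proof.* Write $G=G_j(S_{0j}\cup T)\ge0$. We first show that, for every $\beta>0$, there are events $\mathcal G$ with $\mathbb P(\mathcal G)\to1$ such that
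$$\mathbb E[e^{G/\kappa};\mathcal G]\le p^{\beta k}\qquad\text{for all }j\text{ and }T.\tag{7}$$

*Small models.* Apply Lemma 5.1 with a small $\eta'$, and suppose $k\log p\le\delta n/2$. Put $J=S_0\cup T$, $\chi=\chi_{S_0,J}$ and $\Delta=|(P_J-P_{S_0})\varepsilon|_w^2\le C\delta n$. After decreasing $\delta$ if necessary,
$$G=-\frac n2\log\Big(1-\frac{\Delta}{|P_{S_0}^\perp\varepsilon|_w^2}\Big)\le(1+\eta')\frac\Delta2 .$$
By Lemma 5.1(e),
$$G/\kappa\le(1+4\eta')\chi/2\le(1-\eta')\chi/2+25\eta'k\log p .$$
Since $\mathbb Ee^{(1-\eta')\chi/2}=(\eta')^{-k/2}$, the bound (7) follows when $\eta'<\beta/25$.

*Large models.* Suppose $k\log p>\delta n/2$. Fix $0<\mu<\beta\delta/4$. Apply Lemma 5.2 with error $\mu$ at the grid points $\mu,2\mu,\dots,x_{\max}$, where $x_{\max}>c_3+2\mu$. There are at most $e^{c_3n+o(n)}$ pairs $(j,T)$, so w.h.p. every one has $G<n\Psi(x_{\max})$. Include these finitely many events in $\mathcal G$.

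Let $x$ be zero or a grid point. On the slice $\Psi(x)\le G/n<\Psi(x+\mu)$ we have $G/\kappa\le n(x+\mu)$. Within $\mathcal G$, this slice has probability at most $e^{-n(x-\mu)}$. The expectation in (7) is therefore $O(e^{2\mu n})$, which is at most $p^{\beta k}$ for large $n$. This proves (7).

*Conclusion.* Let $s=|S_{0j}|$ and $N_{jk}=\binom{j-1-s}{k}$. Let $Z_{jk}$ be the average of $e^{G/\kappa}$ over these $N_{jk}$ sets $T$, omitting rows with $N_{jk}=0$. By (7) and Markov's inequality, w.h.p. $\sum_jZ_{jk}\le p^{1+2\beta k}$ for all $k$.

We have $\binom{j-1}{s}/\binom{j-1}{s+k}=\binom{s+k}{k}/N_{jk}$. Since $t\ge\max(1,\alpha_n\kappa)$ eventually, we also have $\sum_Te^{\alpha_nG}\le(N_{jk}Z_{jk})^t$. Hence the sum in the lemma is at most
$$\binom{s_0+k}{k}\binom pk^{t-1}(Cp^{-c_2})^k\Big(\sum_jZ_{jk}\Big)^t .$$
Taking $\beta<\eta/(2t)$ completes the proof. $\square$

## 6. Proof of Theorem 3.3

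The first lemma shows that choosing $k$ columns can give a Gaussian vector any mean of squared length less than about $2k\log(q/k)$, while leaving its covariance unchanged.

**Lemma 6.1.** Let $Z$ be an $n\times q$ standard Gaussian matrix, let $h\in\mathbb R^n$, and suppose $k\to\infty$ and $q/k\to\infty$. On an extended probability space, there are $\xi\sim N(0,I_n)$ and a random unit vector $b$ with $|S_b|\le k$ having the following property. For each fixed $\eta>0$,
$$\mathbb P(Zb=h+\xi)\to1\quad\text{uniformly over }\ \|h\|^2\le2(1-\eta)k\log(q/k).$$

*Proof.* Write $h=\|h\|v$ with $\|v\|=1$. The standard Gaussian vector $g=Z^Tv$ is independent of $Z^\perp=(I_n-vv^T)Z$. Let $T$ index its $k$ largest entries, and let $\xi_0$ be an independent $N(0,1)$ variable.

If $\big|\|h\|+\xi_0\big|\le\|g_T\|$, choose a unit vector $b=b(g,\xi_0)$ supported on $T$ with $g^Tb=\|h\|+\xi_0$. Otherwise let $b$ be the first coordinate vector. In both cases put $\xi=\xi_0v+Z^\perp b$. Conditionally on $(g,\xi_0)$, we have $Z^\perp b\sim N(0,I_n-vv^T)$, so $\xi\sim N(0,I_n)$. In the first case, $Zb=h+\xi$.

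The number of entries of $g$ above $\{(2-\eta)\log(q/k)\}^{1/2}$ is binomial with mean $k(q/k)^{\eta/2+o(1)}$. Hence w.h.p. $\|g_T\|^2\ge(2-\eta)k\log(q/k)$, and the first case occurs w.h.p. $\square$

**Lemma 6.2.** Let $j\ge p/\log p$, $k\to\infty$ and $\limsup\log k/\log p<1$. Put $\ell=k\log(p/k)$, and let $T$ range over subsets of $[j-1]$ of size at most $k$.

(i) If $\ell=o(n)$, then $\max_T|P_T\varepsilon_j|_w^2\ge(2\kappa-o_P(1))\,\ell$.

(ii) If $\ell/n\to x\in(0,\infty)$, then $\min_T|P_T^\perp\varepsilon_j|_w^2\le n\{e^{-2\Psi(x)}+o_P(1)\}$.

*Proof.* Fix a small $\eta>0$. We use a theorem of Bourgain and Tzafriri (1987): for given $B$ and $\eta$, every sufficiently large $q\times q$ matrix with zero diagonal and norm at most $B$ has a principal submatrix of order at least $c(B,\eta)q$ and norm at most $\eta$.

By (A1), it follows that at least $c_\eta j$ of the predecessors of $j$ have a correlation matrix $\Gamma$ with $\|\Gamma-I\|\le\eta$. After rescaling, their columns can be represented as $Z+Z'$. Here $Z$ is standard Gaussian, and $Z'$ has i.i.d. Gaussian rows with covariance $\Gamma/(1-\eta)-I$, whose norm is at most $4\eta$. The variables $Z$, $Z'$ and $\varepsilon=\varepsilon_j$ are independent.

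We will choose coefficient vectors $b$ without using $Z'$. Conditionally on everything else, $Z'b$ then has i.i.d. centered Gaussian entries of variance at most $4\eta\|b\|^2$.

(i) Choose $M$ with $\mathbb E\min(W,M)^2>(1-\eta)\kappa$, and put $\bar{\mathbf W}=\mathrm{diag}(\bar w_i)$. Apply Lemma 6.1 conditionally on $\varepsilon$, with
$$h=\{2(1-2\eta)\ell\}^{1/2}\,\frac{\bar{\mathbf W}\varepsilon}{\|\bar{\mathbf W}\varepsilon\|}.$$
W.h.p., the vector $z=h+\xi+Z'b$ lies in the span of at most $k$ predecessors, and
$$\langle\varepsilon,h\rangle_w\ge\|h\|\,\|\bar{\mathbf W}\varepsilon\|\ge\|h\|\sqrt{(1-\eta)\kappa n}.$$
Moreover, $\langle\varepsilon,\xi+Z'b\rangle_w=O_P(\sqrt n)$ and
$$|h|_w^2\le\frac{M^2\|h\|^2|\varepsilon|_w^2}{\|\bar{\mathbf W}\varepsilon\|^2}=o_P(n).$$
Thus $|z|_w\le(1+2\sqrt\eta+o_P(1))\sqrt n$. Use $|P_T\varepsilon|_w^2\ge\langle\varepsilon,z\rangle_w^2/|z|_w^2$ and let $\eta\downarrow0$.

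(ii) Fix $u>0$ with $\varphi(u)<2x$, and put $\lambda=u\,\mathbb EV_u^2/\mathbb EV_u$. For a fixed integer $L$, let
$$f_l(w)=1+uw(1-l/L),\qquad0\le l\le L.$$
Split the columns of $Z$ into $L$ pools of equal size. Starting from $r_0=\varepsilon$, define, for $0\le l<L$,
$$h_{l,i}=\frac{uw_i}{\sqrt{\lambda L}\,f_l(w_i)}\,r_{l,i},\qquad r_{l+1}=r_l-\sqrt{\lambda/L}\,(h_l+\xi_l).$$
Here $\xi_l$ is supplied by Lemma 6.1, applied conditionally on the past to pool $l$, with shift $h_l$ and a deterministic sparsity $k_l$ specified below. The vectors $\varepsilon,\xi_0,\dots,\xi_{L-1}$ are therefore independent and standard Gaussian.

In each coordinate, the recursion reads
$$\frac{r_{l+1}}{f_{l+1}}=\frac{r_l}{f_l}-\sqrt{\frac\lambda L}\,\frac{\xi_l}{f_{l+1}} .$$
So the variables $r_{l,i}/f_l(w_i)$ are independent centered Gaussians with variances $v_l(w_i)$, where
$$v_l=f_0^{-2}+\frac\lambda L\sum_{m=1}^lf_m^{-2}\le1+\lambda .$$
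By Chebyshev's inequality and $w_{\max}^2=o(n)$,
$$\frac{\|h_l\|^2}{n}\overset P\to E_l:=\frac{u^2}{\lambda L}\mathbb E[W^2v_l(W)],\qquad\frac{|r_L|_w^2}{n}\overset P\to\mathbb E[Wv_L(W)] .$$
As $L\to\infty$, dominated convergence and the choice of $\lambda$ give
$$
\begin{aligned}
\sum_{l<L}E_l&\to\frac{u^2}{\lambda}\mathbb EV_u^2+\mathbb E\int_0^1\frac{u^2W^2s}{(1+uWs)^2}\,ds=u\mathbb EV_u+\{\varphi(u)-u\mathbb EV_u\}=\varphi(u),\\
\mathbb E[Wv_L(W)]&\to\mathbb E\frac{W}{(1+uW)^2}+\lambda\mathbb EV_u=\mathbb EV_u-u\mathbb EV_u^2+\lambda\mathbb EV_u=\varphi'(u).
\end{aligned}
$$

Take $L$ large enough that $E=\sum_lE_l<2x$, and set $k_l=\lfloor kE_l/E\rfloor$. If $q$ is the pool size, then
$$\frac{2k_l\log(q/k_l)}{n}\to\frac{2xE_l}{E}>E_l .$$
Hence w.h.p. all $L$ applications of Lemma 6.1 succeed. In that case $r_L=\varepsilon-Zb$ with $|S_b|\le k$ and $\|b\|^2=\lambda$. Consequently,
$$\min_T|P_T^\perp\varepsilon|_w\le|r_L|_w+|Z'b|_w\le\sqrt n\,\big\{(\mathbb E[Wv_L(W)])^{1/2}+2\sqrt{\eta\lambda}+o_P(1)\big\}.$$
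Let $\eta\downarrow0$, then $L\to\infty$, and finally $\varphi(u)\uparrow2x$. $\square$

*Proof of Theorem 3.3.* The statement does not involve the prior, so we may take $c_3>\rho$. Uniformly over $1\le m\le R$,
$$\log\sum_{i\le m}\binom pi\le m\log\frac{ep}{m}\le m\log\frac pR+R=(1-\theta)m\log p+o(n).\tag{8}$$
Put $x=(1-\theta)\rho$. Lemma 5.2, applied at any level above $x$, and a union bound give $\max_{|S|\le k}G(S)\le n\{\Psi(x)+o_P(1)\}$.

Conversely, $\mathrm{RSS}(S_0\cup T)\le d_0|P_T^\perp\varepsilon|_w^2$. Lemma 6.2(ii), with $k-s_0$ in place of $k$, gives the matching lower bound on the maximal gain. Since $\mathrm{RSS}(S_0)=(1+o_P(1))nd_0$, the theorem follows from the definition of $\Psi$. $\square$

## 7. Proofs of Posterior Convergence Rates and Limits

By (1) and the chi-square tail bounds, with high posterior probability we have, for all $j$,
$$d_j=(1+o(1))\,\hat d_{S_j},\qquad|\mathbf Y(a_j-\hat a_{S_j})|_w^2\le C(|S_j|+\log p).\tag{9}$$
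Here coefficient vectors are padded with zeros.

*Proof of Theorem 3.2.* We prove an upper and a lower bound, and then deduce the three statements.

*Upper bound.* Let $s_1\ge s_0$ satisfy $s_1\log p=o(n)$ and $\log s_1/\log p\to\sigma_1<1$. Suppose $\alpha\kappa<1+c_2/(1-\sigma_1)$. We claim that, with high posterior probability,
$$\|A-A_0\|_\infty\le Cs_1\sqrt{\log p/n}.\tag{10}$$

Choose $t>\max(1,\alpha\kappa)$ with $(t-1)(1-\sigma_1)<c_2$. For $k\ge s_1$, we have $\binom{s_0+k}k\le4^k$ and $\binom pk\le(ep/s_1)^k$. For small $\eta$, the bound in Lemma 5.3 is then at most $p^{t-ck}$.

By (2), $O(S)\le p^{Cs_0}O(S\cup S_0)$, and each union $S\cup S_0$ arises from at most $2^{s_0}$ sets $S$. Thus the models with $k\ge s_1$ false parents have total odds, over all rows, at most $p^{Cs_0+t-ck}$. It follows that $\max_j|S_j|\le Cs_1$ with high posterior probability.

For such a set $S$, put $J=S\cup S_0$. Lemma 5.1(b),(d),(e) give
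$$
\begin{aligned}
\mathrm{RSS}(S)&\ge d_0|\varepsilon|_w^2+\tfrac12|\mathbf Y(\hat a_S-a_0)|_w^2-2d_0|P_J\varepsilon|_w^2\\
&\ge\mathrm{RSS}(S_0)+cn\|\hat a_S-a_0\|^2-Cs_1\log p .
\end{aligned}
$$
By (2) and (4), for large $K$ the sets with $\|\hat a_S-a_0\|^2>Ks_1\log p/n$ have total odds at most $p^{-2}$ in each row. With (9) and Lemma 5.1(b), this yields $\max_j\|a_j-a_{0j}\|^2\le Cs_1\log p/n$. Each difference has at most $Cs_1$ nonzero entries, so (10) follows from Cauchy–Schwarz.

*Lower bound.* Let $k/s_0\to\infty$, $k\log p=o(n)$ and $\log k/\log p\to\sigma_1<1$. Suppose $\alpha\kappa>1+c_2/(1-\sigma_1)$. We claim that, with high posterior probability,
$$\|a_p-a_{0p}\|_1\ge ck\sqrt{\log p/n}.\tag{11}$$

Work in row $p$. By Lemmas 6.2(i) and 5.1(d), some $S'=S_0\cup T$ with $|T|\le k$ has $G(S')\ge\{\kappa(1-\sigma_1)-o_P(1)\}k\log p$. Therefore, w.h.p.,
$$\log O(S')\ge\{(\alpha\kappa-1)(1-\sigma_1)-c_2-o_P(1)\}\,k\log p\ge2c'k\log p$$
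for some $c'>0$. By (2), the sets with $\alpha_nG(S)\le(c'k+|S|)\log p$ have total odds at most $2p^{Cs_0+c'k}=o(O(S'))$.

Since $(k+|S|)\log p\le Cn$, every other set satisfies
$$\mathrm{RSS}(S)\le\mathrm{RSS}(S_0)-c(k+|S|)\log p .$$
By (9) and Pythagoras' theorem, with high posterior probability,
$$|y_p-\mathbf Ya_p|_w^2\le d_0|\varepsilon|_w^2-ck\log p .$$
On the other hand, expanding the square gives
$$|y_p-\mathbf Ya_p|_w^2\ge d_0|\varepsilon|_w^2-2d_0^{1/2}\|a_p-a_{0p}\|_1\max_{l<p}|\langle\varepsilon,y_l\rangle_w| .$$
Given $\varepsilon$, these inner products are centered Gaussian with variances at most $C\|\mathbf W\varepsilon\|^2$. Their maximum is therefore at most $C\sqrt{n\log p}$ w.h.p. This proves (11).

*Conclusion.* Part (i) is (10) with $s_1=s_0$. Part (ii) is (11) with $k/s_0\to\infty$ sufficiently slowly. In part (iii), we have $\sigma<\zeta<\theta$ and $\alpha\kappa=1+c_2/(1-\zeta)$. For small $\eta$, apply (10) with $s_1=\lceil p^{\zeta+\eta/2}\rceil$ and (11) with $k=\lceil p^{\zeta-\eta/2}\rceil$. $\square$

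*Proof of Theorem 3.4.* Define
$$F(x,\rho)=\alpha\Psi(x)-x-c_2\rho,\qquad\mathcal K=\{(x,\rho):0\le\rho\le c_3,\ 0\le x\le(1-\theta)\rho\}.$$
We first maximize $F$ on $\mathcal K$. If $\theta=1$, the unique maximizer is $(0,0)$. Otherwise a maximizer has $\rho=x/(1-\theta)$, and along this line $F=\alpha\Psi(x)-\tau_3x$. At $x=\varphi(u)/2$, the derivative of this function is $\alpha\kappa(u)-\tau_3$.

Thus the maximizer $(x_*,\rho_*)$ is unique. It is $(0,0)$ in case (i). In case (ii), $W$ is not constant, and
$$x_*=\frac{\varphi(u_*)}2,\qquad\rho_*=\frac{x_*}{1-\theta}.$$
Write $F_*\ge0$ for the maximum.

To each model $S$, attach $\rho(S)=|S|\log p/n$ and $x(S)=\Psi^{-1}(\max\{G(S),0\}/n)$. Fix a small $\mu>0$ and a finite grid of multiples of $\mu$ reaching beyond $c_3+1$. Lemma 5.2 and Markov's inequality show that the following holds w.h.p., for all rows, all sizes $m\le R$ and all grid points $x$: the fraction of models of size $m$ with $x(S)\ge x$ is at most $e^{-n(x-2\mu)}$.

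This has two consequences. First, by (8), every model satisfies $x(S)\le(1-\theta)\rho(S)+4\mu$. Second, by (2) and the Lipschitz property of $\Psi$, the models of size $m$ with $x\le x(S)<x+\mu$ have total odds at most
$$\exp\big[n\{F(x,m\log p/n)+(2+\alpha\kappa)\mu+o(1)\}\big].$$

Fix $\eta'>0$. By compactness, for small enough $\mu$, the models with $(x(S),\rho(S))$ farther than $\eta'$ from $(x_*,\rho_*)$ have total odds at most $e^{n(F_*-c')}$ in each row, for some $c'>0$. By (2), the same bound holds for the models with $G(S)\le-\eta'n$, after decreasing $c'$ if necessary.

In case (i), $F_*=0$ and $O(S_0)=1$. Since $\log p=o(n)$, we may sum over rows. We conclude that $\max_j|G_j(S_j)|\le\kappa\eta'n$ with high posterior probability.

In case (ii), apply Theorem 3.3 with $k=\lfloor\rho_*n/\log p\rfloor\le R$. Together with (8), it supplies a model in row $j$ with odds at least $e^{n(F_*-o_P(1))}$. The posterior of $(x(S_j),\rho(S_j))$ therefore concentrates at $(x_*,\rho_*)$.

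In both cases, (9) gives $d_j/d_{0j}=(1+o(1))e^{-2G_j(S_j)/n}$. The result follows because $\Psi(0)=0$ and, in case (ii), $e^{-2\Psi(x_*)}=\varphi'(u_*)$. $\square$

*Proof of Corollary 3.5.* By (A1), Gaussian concentration and $p\ge n$,
$$\max_{i\le n}\Big|\frac{\|Y_i\|^2}{\operatorname{tr}\Sigma_0}-1\Big|\overset P\to0 .$$
The law of large numbers then gives $\hat\alpha\kappa\to1<\tau_1$ in probability.

The events in Lemmas 5.1 and 5.2, and the bound on $\sum_jZ_{jk}$ in the proof of Lemma 5.3, do not involve $\alpha$. On these events, the proofs of the three parts (i) are deterministic in the data. Their bounds are uniform over $\alpha$ in a sufficiently small neighborhood of $1/\kappa$, so they apply with $\alpha=\hat\alpha$. $\square$
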